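# Degree and Treewidth Govern Learning and Inference in Causal Models with Arbitrary Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact representations of latent variable causal models can be exponentially large in the size of a district, even when the mixed graph is a tree. We show that districts cease to matter once a small error $\varepsilon$ is allowed, for every graph and with no assumption on the latent variables. A model on $n$ discrete variables, with at most $d$ arrowheads at any vertex, can be learned from $2^{O(d)}(n/\varepsilon^2)^{2+\gamma}$ samples, for any fixed $\gamma>0$. Polynomially many samples suffice if and only if $d=O(\log n)$. The exponent 2 cannot be lowered, whereas the exponent for DAG models is 1. We also give a variable elimination algorithm which estimates interventional probabilities to root mean square relative error $\varepsilon$. It uses $2^{O(t)}n^2/\varepsilon^2$ evaluations of the structural equations, where $t$ is the ordinary treewidth of the mixed graph. We prove a lower bound of the same form.

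## 1 Introduction

Causal models on directed acyclic graphs (DAGs) scale to many variables because two graphical quantities control their cost. The number of parents controls how much data is needed, and treewidth controls how long inference takes. It is natural to ask what replaces these quantities when some variables are hidden, and the model is described by an acyclic directed mixed graph (ADMG).

Shpitser, Richardson and Robins [17] gave an answer based on districts, the components formed by bidirected edges. They introduced the r-factorization, a parameterization of it, and an elimination algorithm, **EID**, which is exponential in a quantity called binary width. They noted that assumptions on the latent state spaces permit smaller parameterizations, and suggested that without such assumptions the r-factorization is in some sense optimal.

Later work supports this view. The r-factorizing (nested Markov) model [15] has the same dimension as the latent variable model [9], and this dimension can be exponential on a tree. Latent variables can be taken finite, but the general bounds on their cardinality are exponential [16]; see also [10]. The finite sample guarantees of [1], [3] assume districts of bounded size. Bounds for evaluating estimands depend on the width of the estimand, which can far exceed that of the graph [6].

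We show that for approximate learning and inference the answer is different. Let each observed variable take $\kappa$ values.

* **Learning.** For every ADMG, the number of samples needed to learn the observed distribution is polynomially equivalent to $n+\kappa^d$ (Theorems 2 and 3). This settles which latent variable DAG models are learnable from polynomially many samples. Confounders may overlap in any pattern, and the degree may grow with $n$.
* **The price of hidden variables.** A DAG model needs $2^{O(d)}n/\varepsilon^2$ samples, up to logarithms [4]. With latent variables the factor $n/\varepsilon^2$ is essentially squared. The square is necessary once $d$ exceeds about $\sqrt{\log(n/\varepsilon^2)}$ (Corollary 2).
* **Inference.** Given a simulator of the model, interventional and counterfactual inference is singly exponential in the treewidth of the ADMG itself (Theorem 4). Neither districts nor parent sets need to be completed to cliques. For joint probabilities the bound is optimal up to a factor $O((t+1)^2)$ (Theorem 5).

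The learning result rests on a new local parameterization. We index copies of each latent variable by seeds attached to its *observed* children, as in the Aldous–Hoover representation of exchangeable arrays [13]. Tensor Monte Carlo [2] and the inflation technique [22] instead attach indices to the latent variables. We combine the seeds by a sparse grid in the sense of Smolyak [18], [21], with one constraint per vertex.

Our algorithm is a form of divide-and-conquer sequential Monte Carlo [14], and is related to particle belief propagation [12]. Its analysis uses the coalescence expansion of [5]. What is new is a variance bound that depends only on the graph.

Section 2 fixes notation and proves an inequality used throughout. Section 3 constructs the parameterization, and Section 4 applies it to learning. Section 5 gives the algorithm, and Section 6 discusses the scope of the results.

## 2 Notation and Basic Concepts

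Let $\mathcal G$ be an ADMG on vertices $1,\dots,n$. A pair of vertices may carry both a directed and a bidirected edge. We write $Pa(i)$ for the parents of $i$, $Sp(i)$ for its bidirected neighbors (spouses), and $Sp^+(i)=Sp(i)\cup\{i\}$. A *clique* is a nonempty set of vertices pairwise joined by bidirected edges. Singletons are cliques.

The *degree* of $\mathcal G$ is $d=\max_i(|Pa(i)|+|Sp(i)|)$. It does not restrict the number of children. The *skeleton* of $\mathcal G$ is the undirected graph with the same adjacencies, and the *treewidth* $t$ of $\mathcal G$ is that of its skeleton.

Each observed variable $V_i$ takes $\kappa\ge2$ values. Total variation distance, written TV, is half the $\ell_1$ distance. We write $\delta_a$ for a point mass and $|\lambda|$ for the total mass of a measure $\lambda$. Throughout, $0<\varepsilon<1$.

### 2.1 Causal Models

**Definition 1** *A* model on $\mathcal G$ *consists of independent latent variables $U_C$, one for each clique $C$, on arbitrary probability spaces, and measurable equations*
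$$V_i=f_i\big(V_{Pa(i)},(U_C)_{C\ni i}\big).$$

Every structural equation model with independent errors and latent projection $\mathcal G$ has this form [8]. To see this, substitute the equations of the hidden variables into those of the observed ones. The observed equations containing a given error term then form a clique, and error terms with the same clique can be merged.

Fix an intervention $do(x)$ on a possibly empty set $X$. Assignments $v$ are always understood to agree with $x$. For $i\notin X$, let $I_i(v,u)$ indicate that the $i$th equation holds, and for $i\in X$ put $I_i=1$. The interventional distribution is
$$p(v)=E\prod_i I_i(v,U).$$
For a set $Y$ disjoint from $X$, its margin is $p(y)=P(y\mid do(x))$.

### 2.2 A Truncation Bound

**Definition 2** *For a vertex set $D$, let $R_D(v)=E\prod_{i\notin D}I_i(v,U)$, and let $R_D(y)$ be its sum over the $v$ that agree with $y$. A model is* $\alpha$-positive *if each $V_i$ takes each value with probability at least $\alpha$ over the draw of $U_{\{i\}}$, whatever the other arguments of $f_i$.*

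The function $R_D$ is a factor in the sense of Tian and Pearl [20]. We do not need it to be identifiable.

**Lemma 1** *For every $D$:*

*(a) $\sum_v R_D(v)\le\kappa^{|D|}$.*

*(b) $E\big[\prod_iI_i(v,U)\mid (U_C)_{C\subseteq D}\big]\le R_D(v)$.*

*(c) In an $\alpha$-positive model, $R_D(v)\le\alpha^{-|D|}p(v)$.*

*Proof:* Given $U$ and $v_D$, acyclicity implies that exactly one $v$ solves the equations outside $D$. This gives (a). For (b), bound the indicators in $D$ by 1. The others involve no $U_C$ with $C\subseteq D$. For (c), integrate out $U_{\{i\}}$ for each $i\in D\setminus X$, noting that it occurs only in $I_i$. □

## 3 A Local Parameterization of Latent Variable Models

We replace each equation by a finite table, and the latent distribution by signed weights that are the same for all models on $\mathcal G$.

### 3.1 Seeds

**Definition 3** *A* seed vector *$s$ assigns a positive integer $s_i$ to each vertex. For every clique $C$ and every tuple $s_C$, draw an independent copy $U_C[s_C]$ of $U_C$. The* table *of vertex $i$ is*
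$$F_i(v_{Pa(i)},s_{Sp^+(i)})=f_i\big(v_{Pa(i)},(U_C[s_C])_{C\ni i}\big).$$

A table reads only $|Sp^+(i)|$ seeds, however many latent variables affect $V_i$. Let $V(s)$ solve the tabulated equations under $do(x)$. For each fixed $s$, it has distribution $p$.

For a finitely supported real function $c$ on seed vectors, put
$$\hat p=\sum_s c(s)\,\delta_{V(s)},\qquad \chi^2(\hat p,p)=\sum_{v:\,p(v)>0}\frac{(\hat p(v)-p(v))^2}{p(v)}.$$
Almost surely $\hat p$ vanishes where $p$ does, so $\|\hat p-p\|_1^2\le\chi^2(\hat p,p)$ by Cauchy–Schwarz. Let $c_B(s_B)$ be the sum of $c$ over the seeds outside $B$.

**Lemma 2** *For every model and intervention,*
$$E\chi^2(\hat p,p)\le(c_\emptyset-1)^2+\sum_{B\ne\emptyset}\kappa^{|B|}\|c_B\|_2^2. \tag{1}$$

*Proof:* Let $g_v(U)=\prod_iI_i(v,U)$. Its Hoeffding decomposition [11] is an orthogonal sum $\sum_{\mathcal S}g_{v,\mathcal S}$ over families $\mathcal S$ of cliques. Conditioning on the latent variables of a family $\mathcal T$ retains exactly the terms with $\mathcal S\subseteq\mathcal T$. Put
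$$\rho_B=\sum_{v:\,p(v)>0}\frac1{p(v)}\sum_{\mathcal S:\ \bigcup\mathcal S=B}E\,g_{v,\mathcal S}^2\ \ge0 .$$
Then $\rho_\emptyset=1$. Let $h_{v,A}=E[g_v\mid(U_C)_{C\subseteq A}]$. By Lemma 1(b), $Eh_{v,A}^2\le R_A(v)p(v)$, so
$$\sum_{B\subseteq A}\rho_B=\sum_{v:\,p(v)>0}\frac{Eh_{v,A}^2}{p(v)}\le\kappa^{|A|}.$$
In particular $\rho_B\le\kappa^{|B|}$.

Suppose $s$ and $s'$ agree exactly on $A$. They use the same copy of $U_C$ if $C\subseteq A$, and independent copies otherwise. Hence $\Pr(V(s)=V(s')=v)=Eh_{v,A}^2$, and
$$E\sum_{v:\,p(v)>0}\frac{\hat p(v)^2}{p(v)}=\sum_{s,s'}c(s)c(s')\sum_{B:\,s_B=s'_B}\rho_B=\sum_B\rho_B\|c_B\|_2^2 .$$
The remaining terms of $\chi^2$ sum to $1-2c_\emptyset$. □

### 3.2 Weights

Uniform weights on $O(\kappa n/\varepsilon^2)$ values per seed make (1) at most $\varepsilon^2$. The resulting tables have size $(\kappa n/\varepsilon^2)^{\Theta(d)}$, which is polynomial only for bounded $d$. Signed weights remove $n$ and $\varepsilon$ from the base of this power.

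For $\ell\ge0$ let $K_\ell=\kappa(2^\ell-1)$. For a *level* $\ell\ge1$, define
$$w(\ell,k)=\frac1{\kappa2^\ell}\times\begin{cases}-1&k\le K_{\ell-1},\\ +1&K_{\ell-1}<k\le K_\ell,\\ 0&k>K_\ell.\end{cases}$$

**Lemma 3** *Let $\Lambda$ be any finite set of level vectors, and let $c(s)=\sum_{\ell\in\Lambda}\prod_iw(\ell_i,s_i)$. Then the right side of (1) equals $\Pr(\ell\notin\Lambda)$, where the $\ell_i$ are independent with $\Pr(\ell_i=j)=2^{-j}$ for $j\ge1$.*

*Proof:* Take orthonormal vectors $e_0,e_1,\dots$ and put $z_k=e_0+\sqrt\kappa\,e_k$ for $k\ge1$. Expanding the tensor products shows that the right side of (1) is
$$\Big\|\sum_sc(s)\,z_{s_1}\otimes\cdots\otimes z_{s_n}-e_0^{\otimes n}\Big\|^2. \tag{2}$$

Let $\pi_\ell=(\kappa2^\ell)^{-1}\sum_{k\le K_\ell}z_k$, so $\pi_0=0$. For $k\le K_\ell$,
$$\langle\pi_\ell,z_k\rangle=\frac{K_\ell+\kappa}{\kappa2^\ell}=1=\langle e_0,z_k\rangle.$$
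Thus $\pi_\ell$ is the orthogonal projection of $e_0$ onto the span of $z_1,\dots,z_{K_\ell}$, and $\|\pi_\ell\|^2=\langle\pi_\ell,e_0\rangle=1-2^{-\ell}$. These spans are nested. Therefore the differences $\Delta_\ell=\pi_\ell-\pi_{\ell-1}$ are orthogonal, have squared norms $2^{-\ell}$, and sum to $e_0$.

Since $\Delta_\ell=\sum_kw(\ell,k)z_k$, the first term in (2) is $\sum_{\ell\in\Lambda}\bigotimes_i\Delta_{\ell_i}$. The second is the same sum over all level vectors. By orthogonality, (2) equals $\sum_{\ell\notin\Lambda}\prod_i2^{-\ell_i}$. □

The error is now a probability, so a union bound handles any number of overlapping constraints.

**Theorem 1** *For each $\gamma\in(0,1]$ there is a constant $A_\gamma\ge1$ with the following property. For every $\mathcal G$, $\kappa$ and $\varepsilon$ there are weights $c$ such that $E\chi^2(\hat p,p)\le\varepsilon^2$ for every model on $\mathcal G$ and every intervention. Moreover, $\hat p$ is determined by a fixed set of at most*
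$$M=(n/\varepsilon^2)^{1+\gamma}\sum_i\kappa^{|Pa(i)|}(A_\gamma\kappa)^{|Sp(i)|+1}$$
*table entries, the same for all models and interventions.*

*Proof:* Put $a=\gamma/(2+\gamma)$, so that $(1+a)/(1-a)=1+\gamma$. Put $b=\sum_{j\ge1}2^{-aj}>1$ and $n_i=|Sp^+(i)|$. Define $\tau_i$ by $2^{(1-a)\tau_i}=b^{n_i}n/\varepsilon^2$. Write $L_i=\sum_{k\in Sp^+(i)}\ell_k$, and let
$$\Lambda=\{\ell:\ L_i\le\tau_i\text{ for all }i\}.$$
This set is finite. Since $E\,2^{(1-a)\ell_k}=b$, Markov's inequality gives $\Pr(L_i>\tau_i)\le\varepsilon^2/n$. Lemmas 2 and 3 give the error bound.

If $c(s)\ne0$, then some $\ell\in\Lambda$ has $s_k\le\kappa2^{\ell_k}$ for all $k$. Summing over the levels in $Sp^+(i)$, the number of tuples $s_{Sp^+(i)}$ that occur is at most
$$\sum_{L_i\le\tau_i}\kappa^{n_i}2^{L_i}\le\kappa^{n_i}\sum 2^{L_i}\,2^{(1+a)(\tau_i-L_i)}=(\kappa b)^{n_i}2^{(1+a)\tau_i}=(\kappa b^{2+\gamma})^{n_i}(n/\varepsilon^2)^{1+\gamma}.$$
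Take $A_\gamma=b^{2+\gamma}$, and multiply by the number of parent assignments. □

**Corollary 1** *With probability at least $9/10$, $O(n\log\kappa)$ independent sets of tables determine all interventional distributions of a model simultaneously, each within TV distance $3\varepsilon$.*

*Proof:* For a given intervention, each set has $\ell_1$ error at most $2\varepsilon$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, a majority of the sets do so for each of the $(\kappa+1)^n$ interventions. Choose an estimate within $\ell_1$ distance $4\varepsilon$ of a majority. Its $\ell_1$ error is at most $6\varepsilon$. □

## 4 Sample Complexity of Latent Variable Models

**Definition 4** *$N(\mathcal G,\varepsilon)$ is the least number of independent observations from which some estimator recovers the observed distribution within TV distance $\varepsilon$, with probability at least $9/10$, for every model on $\mathcal G$.*

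### 4.1 Upper Bound

We use the minimum distance estimate [7, Chapter 6]. Given $H$ candidate distributions and $N$ observations, it selects a candidate whose TV error is at most three times the smallest error plus $O(\sqrt{\log(2H)/N})$, with probability at least $9/10$.

**Theorem 2** *For every $\mathcal G$ of degree at most $d$ and every $\gamma\in(0,1]$,*
$$N(\mathcal G,\varepsilon)=O\big((A_\gamma\kappa)^{d+1}(n/\varepsilon^2)^{2+\gamma}\log\kappa\big).$$
*The estimate can be taken to come from a model on $\mathcal G$. The same sample size suffices if only $d$ is known.*

*Proof:* Apply Theorem 1 with $\varepsilon/4$. Every model has a realization of its tables for which $\hat p$ is within TV distance $\varepsilon/8$ of $p$. There are at most $\kappa^M$ possible functions $\hat p$. For each, select a model within $\varepsilon/8$ of it, if one exists. Every model is then within $\varepsilon/4$ of a selected one, and the minimum distance estimate needs $O(M\log\kappa/\varepsilon^2)$ observations.

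There are at most $(3n+1)^{dn}$ graphs of degree at most $d$. Pooling their candidates adds $dn\log(3n+1)$ to $\log H$. This is absorbed by the bound $M\le n(A_\gamma\kappa)^{d+1}(16n/\varepsilon^2)^{1+\gamma}$. □

The proof also applies when each unit receives an intervention drawn from a known design. The bound of Theorem 1 holds for each intervention, and hence on average over the design. The same sample size therefore gives average error $\varepsilon$, even if the design contains exponentially many interventions.

### 4.2 Lower Bounds

A *sign* is a variable restricted to two of its values, labeled $\pm1$. Given $m,J\ge1$ and $\varepsilon\le1/100$, put $\eta=50\varepsilon/\sqrt J\le1/2$.

For $\theta\in\{\pm1\}^{J\times m}$, let $P_\theta$ consist of $J$ independent blocks. Block $j$ has an index $a_j$ with $m$ values, and one or more signs with product $\sigma_j$. Its density relative to the uniform distribution is $1+\eta\,\theta_{j,a_j}\sigma_j$. Any other variables are constant.

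**Lemma 4** *Learning every $P_\theta$ within TV distance $\varepsilon$, with probability $9/10$, requires at least $mJ/(50000\,\varepsilon^2)$ observations.*

*Proof:* A Hamming ball of radius $mJ/4$ has uniform measure at most $e^{-mJ/8}$. Greedy selection therefore gives $H\ge e^{mJ/8}$ arrays, any two of which differ in at least $mJ/4$ places. In particular $H\ge2$.

Take two of them, $\theta$ and $\theta'$. Let $q_j$ be the fraction of places in block $j$ where they differ, so $\sum_jq_j\ge J/4$. Put $Z=\sum_j\sigma_j(\theta_{j,a_j}-\theta'_{j,a_j})/2$ and $\lambda=J^{-1/2}$. Then
$$E_\theta\, e^{\mathrm i\lambda Z}=\prod_j\big(1-q_j+q_j\cos\lambda+\mathrm i\,q_j\eta\sin\lambda\big),$$
and under $\theta'$ we obtain the complex conjugate.

The product has modulus at least $(1-\lambda^2/2)^J\ge1/2$. The argument of its $j$th factor has tangent between $q_j\eta\sin\lambda$ and $q_j\eta\tan\lambda\le1$. That argument thus lies between $0.65\,q_j\eta\lambda$ and $1.56\,q_j\eta\lambda$, and the arguments sum to a number in $[8\varepsilon,78\varepsilon]$. So the imaginary part of the product exceeds $3\varepsilon$. Testing against $\sin(\lambda Z)$ gives $\mathrm{TV}(P_\theta,P_{\theta'})>3\varepsilon$.

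A successful estimator therefore identifies a uniformly chosen array with probability $9/10$. By Fano's inequality, the data carry at least $0.9\ln H-0.33\ge0.4\ln H\ge mJ/20$ nats about the array. Each observation carries at most $J\eta^2=2500\varepsilon^2$ nats, since this bounds the divergence of $P_\theta$ from the distribution with $\eta=0$. □

**Theorem 3** *Let $\varepsilon\le1/100$.*

*(a) Every ADMG of degree $d$ has $N(\mathcal G,\varepsilon)=\Omega\big((n+\kappa^{d/2})/\varepsilon^2\big)$.*

*(b) Let $k=\lceil\sqrt{\log_2(n/\varepsilon^2)}\,\rceil$ and $g=1+d+k^2$. If $d>k$ and $n\ge g$, then some ADMG of degree $d$ has*
$$N(\mathcal G,\varepsilon)=\Omega\left(\frac{\kappa^d\,(n/\varepsilon^2)^2}{(4\kappa)^kg^2}\right).$$

*Proof:* (a) Independent biased signs realize Lemma 4 with $J=n$ and $m=1$. Next, some vertex $i$ has at least $d/2$ distinct parents and spouses. Let each spouse copy a uniform latent variable that it shares with $i$ alone, and let the other parents be independent and uniform. The equation for $V_i$ can read all these values, so they can serve as an index. This gives $J=1$ and $m\ge\kappa^{d/2}$.

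(b) A block has a center with $d-k$ parents and $k$ spouses. Each spouse has $k$ parents of its own. The block has $g$ vertices and degree $d$. Take $J=\lfloor n/g\rfloor$ blocks, with the remaining vertices isolated.

Let $r\ge0$ be the largest integer with $2^{(r+1)k}\le\eta^{-2}$, assuming for now that one exists. Since $\eta^{-2}\le2^{k^2}$, we have $r<k$. By maximality, $2^{rk}\ge4^{-k}\eta^{-2}$.

Within a block, spouse $l$ reads a uniform address $a_l\in\{0,1\}^r$ from $r$ of its parents. It shares with the center a uniform vector $U_l$ of $2^r$ signs, and outputs $U_l(a_l)$. Write $\psi_a=\prod_lU_l(a_l)$.

Khintchine's inequality states that $E|\sum_jb_j\xi_j|\ge\|b\|_2/\sqrt2$ for independent uniform signs $\xi_j$ [19]. Applying it to each $U_l$ in turn, with Minkowski's inequality, gives $E|\sum_ab_a\psi_a|\ge2^{-k/2}\|b\|_2$. Hence, for any signs $\theta_a$, the functional
$$\sum_ab_a\psi_a\ \mapsto\ \eta\sum_a\theta_ab_a$$
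has norm at most $\eta\,2^{(r+1)k/2}\le1$ on this subspace of $L^1$. By the Hahn–Banach theorem there is a function $h(U_1,\dots,U_k)$ with $|h|\le1$ and $E[h\psi_a]=\eta\theta_a$ for all $a$.

Replace $h$ by its odd part in each $U_l$. This preserves both properties, and makes $h$ orthogonal to the product of any proper subset of the spouses' outputs. Let the center output a sign with conditional mean $h$. Given the addresses, the $k+1$ signs have density $1+\eta\theta_a\sigma$, where $\sigma$ is their product.

Make the center's parents uniform, and choose $h$ separately for each of their assignments. This realizes Lemma 4 with
$$m\ge\kappa^{d-k}4^{-k}\eta^{-2}.$$
If no $r$ exists, then $4^{-k}\eta^{-2}<1$, and the center and its parents alone attain this bound. Substituting $\eta^{-2}=J/(2500\varepsilon^2)$ and $J\ge n/(2g)$ completes the proof. □

Theorems 2 and 3 combine as follows.

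**Corollary 2** *Fix $\kappa$, and let $\varepsilon\le1/100$.*

*(a) For fixed $\varepsilon$, a sequence of ADMGs is learnable from polynomially many observations if and only if $d=O(\log n)$.*

*(b) If $k<d=o(\log(n/\varepsilon^2))$ and $n\ge g$, the largest value of $N(\mathcal G,\varepsilon)$ over graphs of degree $d$ is $(n/\varepsilon^2)^{2+o(1)}$.*

### 4.3 Causal Effects

Theorem 2 bounds the error in any causal quantity that depends stably on the observed distribution. We give one instance.

Suppose no bidirected path joins a vertex $X$ to its proper descendants $Z$, and let $W$ be its non-descendants. Then $P(w,z\mid do(x))=P(w)P(z\mid x,w)$ [15].

**Corollary 3** *If $P(x\mid w)\ge\alpha$ for all $w$, substituting the estimate of Theorem 2 into this formula gives TV error at most $3\varepsilon/\alpha$, with probability at least $9/10$.*

*Proof:* The margin of $W$ has error at most $\varepsilon$. By the triangle inequality, the errors in $P(\cdot\mid x,w)$, weighted by $P(x,w)$, sum to at most $2\varepsilon$. Weighting by $P(w)$ instead costs a factor of at most $1/\alpha$. □

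## 5 An Efficient Algorithm for Interventional Probabilities

We now suppose that the model is given as a *simulator*. An algorithm may draw copies of latent variables, which it cannot inspect, and pass them to the equations. An *evaluation* is one call to some $f_i$, together with any new draws it needs.

We seek $p(y)$ with small relative error. Forward simulation needs about $1/p(y)$ runs, which is typically exponential in $|Y|$.

Number the vertices in an elimination order, which need not be topological. Let $T_i$ be the component containing $i$ in the skeleton restricted to $\{1,\dots,i\}$. Let $S_i$ be the set of vertices outside $T_i$ that are adjacent to it. Treewidth is the minimum of $\max_i|S_i|$ over all orders, and we assume an order with $|S_i|\le t$ is given.

The components of $T_i\setminus\{i\}$ are sets $T_c$, and we call these $c$ the *predecessors* of $i$. They satisfy $S_c\subseteq S_i\cup\{i\}$. We call $i$ a *root* if $S_i$ is empty.

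A *particle* at $i$ assigns values to $V_{T_i}$, in agreement with $x$ and $y$, and to all $U_C$ such that $C$ meets $T_i$. A clique meets at most one of the sets $T_c$. So a particle at $i$ consists of a value $v_i$, one particle at each predecessor, and some new latent variables. Let $\mu_i$ be the distribution of these new variables.

For an assignment $b$ to $S_i$ and a vertex set $D$, define a measure on particles at $i$ by
$$Q^b_{i,D}=\Big(\prod_{k\in T_i\setminus D}I_k\Big)\cdot(\text{counting measure}\times\text{latent distribution}).$$
The indicators are evaluated with $v_{S_i}=b$. Write $Q_i^b$ when $D$ is empty. The product of $|Q_{i,D}|$ over the roots is $R_D(y)$, and $R_\emptyset(y)=p(y)$. The algorithm in Fig. 1 approximates each $Q_i^b$ by weighted particles.

---

function **PVE**$(y,x,\mathcal G,m)$

INPUT: assignments $x,y$, a simulator for a model on $\mathcal G$, a number of trials $m$.

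OUTPUT: an estimate $\hat p(y)$ of $P(y\mid do(x))$.

1. For $i=1,\dots,n$ and each assignment $b$ to $S_i$ agreeing with $x,y$, set $\hat Q_i^b=0$. Then, for each $v_i$ agreeing with $x,y$:

   1a. Let $\lambda^{b,v_i}=\delta_{v_i}\times\mu_i\times\prod_c\hat Q_c^{(b,v_i)}$, where $c$ ranges over predecessors and the superscript is restricted to $S_c$. If this measure is zero, skip 1b and 1c.

   1b. Draw $\omega_1,\dots,\omega_m$ independently from $\lambda^{b,v_i}/|\lambda^{b,v_i}|$.

   1c. Add $m^{-1}|\lambda^{b,v_i}|\sum_r I_i(b,\omega_r)\,\delta_{\omega_r}$ to $\hat Q_i^b$.

2. Return the product of $|\hat Q_i|$ over the roots.

Figure 1: Particle variable elimination.

---

### 5.1 Soundness

Distinct predecessors use independent randomness. Induction therefore gives $E\hat Q_i^b=Q_i^b$, so $\hat p(y)$ is unbiased.

To bound the second moment we follow two particles, and record the vertices at which they come from the same trial. For a vertex set $B$, let $D(B)=\bigcup_{j\in B}(\{j\}\cup S_j)$, so that $|D(B)|\le(t+1)|B|$. For particles $\omega,\omega'$ at $i$ and $B\subseteq T_i$, let $\omega'[B\leftarrow\omega]$ be obtained from $\omega'$ by copying from $\omega$ all coordinates that belong to a particle at some $j\in B$.

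**Lemma 5** *For all $b,b'$ and all nonnegative measurable $\phi$,*
$$E\iint\phi\;d\hat Q_i^b\,d\hat Q_i^{b'}\le\sum_{B\subseteq T_i}m^{-|B|}\iint\phi\big(\omega,\omega'[B\leftarrow\omega]\big)\,Q_i^b(d\omega)\,Q^{b'}_{i,D(B)}(d\omega').$$

*Proof:* We use induction on $i$. Condition on the measures at the predecessors. Separating pairs of distinct trials from pairs consisting of the same trial bounds the conditional expectation by
$$\sum_{v_i,v_i'}\iint I_i(b,\omega)\Big[I_i(b',\omega')\,\phi(\omega,\omega')+\frac1m\phi(\omega,\omega)\Big]\,\lambda^{b,v_i}(d\omega)\,\lambda^{b',v_i'}(d\omega'). \tag{3}$$
The second term arises only when $(b,v_i)=(b',v_i')$. Including it for all pairs can only increase the sum.

The inductive hypothesis is an inequality between measures, so it can be multiplied over the independent predecessors. It yields a sum over sets $B=\bigcup_cB_c\subseteq T_i\setminus\{i\}$. Distinct sets $T_c$ are not adjacent, so $D(B)\cap T_c=D(B_c)\cap T_c$.

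The first term of (3) now contains $I_i(b',\omega'[B\leftarrow\omega])$. If $i\in D(B)$, bound this by 1. Otherwise $i$ is adjacent to no $T_j$ with $j\in B$. Then no parent of $i$ lies in such a set, and no clique containing $i$ meets one, so the indicator equals $I_i(b',\omega')$. In both cases we obtain the term indexed by $B$.

The second term of (3) gives the term indexed by $B\cup\{i\}$. For that set all coordinates are copied, and $i$ is the only vertex of $T_i$ that can be added to $D(B)$. □

Taking $\phi=1$ and multiplying over the roots gives
$$E\,\hat p(y)^2\le p(y)\sum_Bm^{-|B|}R_{D(B)}(y). \tag{4}$$

### 5.2 Complexity Analysis

Let $h\le t+1$ be the largest number of vertices outside $X\cup Y$ in any set $S_i\cup\{i\}$.

**Theorem 4** *With $m=\lceil2\kappa^{t+1}n/\varepsilon^2\rceil$, **PVE** makes $O(\kappa^{t+1+h}n^2/\varepsilon^2)$ evaluations, and for every model*
$$\sum_{y:\,p(y)>0}p(y)\,E\left(\frac{\hat p(y)}{p(y)}-1\right)^2\le\varepsilon^2. \tag{5}$$
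*If the model is $\alpha$-positive and $m=\lceil2\alpha^{-(t+1)}n/\varepsilon^2\rceil$, the mean squared relative error is at most $\varepsilon^2$ for every $y$.*

*Proof:* There are at most $n\kappa^hm$ trials. By (4) and Lemma 1(a),
$$\sum_{y:\,p(y)>0}\frac{E\hat p(y)^2}{p(y)}\le\sum_B\left(\frac{\kappa^{t+1}}m\right)^{|B|}=\left(1+\frac{\kappa^{t+1}}m\right)^n\le e^{\varepsilon^2/2}\le1+\varepsilon^2.$$
Unbiasedness gives (5). For the last claim, divide (4) by $p(y)^2$ and use Lemma 1(c) in the same way. □

A particle can be stored as pointers to those from which it was assembled. The remaining work is then polynomial in $n$ and $\log m$ per trial. The algorithm also solves the abduction step of counterfactual inference.

**Corollary 4** *Let $\hat Q$ be the product of the root measures. A draw from $\hat Q/|\hat Q|$ has a distribution within TV distance $\varepsilon$ of the conditional distribution of $(V,U)$ given $y$ under $do(x)$, on average over $y$.*

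*Proof:* Write $\bar Q$ for the normalized measure, chosen arbitrarily if $\hat Q=0$. The draw lies in an event $A$ with probability $E\bar Q(A)$. By unbiasedness, the conditional probability of $A$ is $E[\bar Q(A)\hat p(y)/p(y)]$. These differ by at most $E|\hat p(y)/p(y)-1|$. Apply (5) and Cauchy–Schwarz. □

Running the equations forward from the sampled $U$ then gives counterfactual outcomes under any further interventions.

**Theorem 5** *Let $\varepsilon\le1/16$ and $n\ge t+1$. There is an ADMG of treewidth $t$ on which any algorithm satisfying (5) for all models, with $X=\emptyset$ and $Y=V$, needs $\Omega\big(\kappa^{t+1}n^2/((t+1)^2\varepsilon^2)\big)$ evaluations in the worst case.*

*Proof:* Take $J=\lfloor n/(t+1)\rfloor$ disjoint cliques of size $t+1$, and let the remaining vertices be isolated constants. The joint value of each clique is its latent variable.

In each clique choose an even number $q\ge\frac23\kappa^{t+1}$ of joint values, and pair them. Give the two members of each pair probabilities $(1\pm\eta)/q$, in an independent, uniformly random order. Here $\eta^2=32\varepsilon^2/J\le1/8$. Draw $y$ from the resulting model, and write $p(y)=\prod_j\big((1+\eta\sigma_j)/q\big)$.

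Reveal the order of every pair that does not contain a component of $y$, and the value of every latent draw used in an evaluation. Given $y$, the signs $\sigma_j$ are independent with mean $\eta$. The likelihood factorizes over cliques, so after $T$ evaluations they remain independent, with posterior means $\beta_j$.

The divergence of their posterior from the uniform distribution is initially at most $J\eta^2$. Each draw adds at most $2\eta^2/q$ in expectation. By Pinsker's inequality,
$$E\sum_j\beta_j^2\le2J\eta^2+4T\eta^2/q.$$
If $T\le qJ/(16\eta^2)$, this is at most $J/2$.

Given the revealed information, the least possible mean squared relative error is $1-(EZ)^2/EZ^2$, where $Z=1/p(y)$. This $Z$ is proportional to $\prod_j(1-\eta\sigma_j)$. The error is therefore at least
$$1-\prod_j\Big(1-\tfrac14\eta^2(1-\beta_j^2)\Big)\ge\tfrac18\eta^2\sum_j(1-\beta_j^2),$$
where we used $J\eta^2\le1$. Its expectation is at least $J\eta^2/16=2\varepsilon^2$, contradicting (5). Hence $T>qJ^2/(512\varepsilon^2)$. □

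In this setting $h=0$, so Theorems 4 and 5 differ by a factor $O((t+1)^2)$.

### 5.3 An Example

Consider a bidirected path $W_1\leftrightarrow\cdots\leftrightarrow W_r$, with an additional edge $W_j\leftrightarrow Z_j$ for each $j$. All $n=2r$ variables are signs.

The graph is a tree of degree at most 3. Theorem 2 learns any model on it from $O((n/\varepsilon^2)^{2+\gamma})$ observations, and **PVE** makes $O(n^2/\varepsilon^2)$ evaluations. The parameterization of [17] has one parameter for each connected set, and so has at least $2^{n/2}$ parameters.

That cost cannot be avoided if only the r-factorization is assumed. On a bidirected graph, the r-factorization says that the margin on each vertex set factorizes over its connected components. Consider
$$P_\theta(w,z)=2^{-n}\Big(1+\eta\,\theta_z\prod_jw_j\Big).$$
A vertex set omitting some $W_j$ has a uniform margin, and a set containing every $W_j$ is connected. So each $P_\theta$ r-factorizes.

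By Lemma 4, learning the r-factorizing model takes $\Omega(2^{n/2}/\varepsilon^2)$ observations. The latent variable model has the same dimension [9]. Its inequality constraints reduce the sample complexity from exponential to polynomial.

## 6 Discussion

We have shown that degree determines, up to a polynomial, the data needed to learn any discrete causal model with latent variables. We have also shown that ordinary treewidth bounds the cost of inference. Both results follow from Lemma 1, which limits the dependence on a set of latent variables by the number of observed variables they affect directly.

These results concern approximation, and do not replace **EID** for exact computation. The two algorithms also take different inputs. **EID** takes parameters of the observed distribution, while **PVE** takes a simulator of a full model. For an identifiable query, every model with the correct observed distribution has the same answer. The estimator of Theorem 2 searches a finite cover, and we do not claim that it runs in polynomial time.

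Some gaps remain. We have not determined the best base of the exponential in $d$, and Theorem 3(b) does not cover degrees below $\sqrt{\log(n/\varepsilon^2)}$. Theorem 5 is a worst case bound over graphs of a given treewidth. It also leaves open whether the factor $\kappa^h$ is needed when observed variables are summed out.
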